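# Minimax bias of policy evaluation for average-reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic policy mirror descent tolerates a noisy critic, but not a biased one. We determine how many samples from a single Markov trajectory are needed to make a linear critic nearly unbiased. Let $\tau$ bound the mixing time, and let $\lambda$ be the strong monotonicity modulus of the projected Bellman equation. With a fixed budget, bias $\varsigma$ and mean squared error $\sigma^2$ cost $\Theta\big(\frac{\tau}{\lambda}(\sigma^{-2}+\log\frac1\varsigma)\big)$ samples. The optimal bias after $n$ samples therefore decays as $\exp(-\Theta(n\lambda/\tau))$, whereas the existing guarantee, based on sample skipping, is exponential only in $\sqrt n$. When only the expected number of samples is counted, the cost is $\Theta\big(\frac{\tau}{\lambda\sigma^2}\log^2(2+\lambda\sigma^2\log\frac1\varsigma)\big)$. Small bias is then almost free, but zero bias is impossible. The upper and lower bounds match up to universal constants. They do not involve the dimension, the number of states or the smallest stationary probability.

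## 1 Introduction

Actor-critic methods for average-reward Markov decision processes (AMDPs) evaluate a new policy at every iteration. The random part of the evaluation error averages out over the iterations, while its mean does not. Lan (2023) exploited this distinction for discounted problems. Li, Wu and Lan (2022) built their stochastic policy mirror descent (SPMD) method for AMDPs on it: their critic needs a very small bias, but only a bounded variance.

A small bias is difficult to obtain from one trajectory. The temporal difference (TD) solution is a nonlinear function of stationary averages, so correlation between samples produces bias even after the chain has mixed. A common remedy is to skip samples (Kotsalis, Lan and Li, 2022). With this device, Theorem 5 of Li, Wu and Lan (2022) shows that variance-reduced TD (VRTD) reaches bias $\varsigma$ with

$$\mathcal O\Big(\frac{t_{\rm mix}}{(1-\beta)^2\mu}\log^2\frac1\varsigma\Big)$$

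samples, where $1-\beta$ and $\mu$ are conditioning parameters recalled in Section 2. One logarithm counts the epochs, and the other is the length of the gap before each update. This leaves open a basic question: *how small can the bias of a critic be, for a given number of samples?*

One related line of work uses extrapolation. Cancelling leading bias terms by combining sample sizes goes back to the jackknife (Quenouille, 1949; Schucany, Gray and Owen, 1971). For Markovian linear stochastic approximation, Huo, Chen and Xie (2022) expanded the bias in the stepsize and cancelled any fixed number of terms; see also Levin, Naumov and Samsonov (2025). Extrapolation of a fixed order leaves a polynomially small bias. To reach an exponentially small one, the order must grow while the variance stays bounded.

A second line randomizes the sample size (McLeish, 2011; Glynn and Rhee, 2014). Truncated multilevel estimators of this kind have been used for Markovian optimization (Dorfman and Levy, 2022) and for average-reward critics (Ganesh, Mondal and Aggarwal, 2025). Exactly unbiased versions typically need couplings or regeneration times, which a critic does not have.

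Sharp lower bounds for Markovian policy evaluation are known for the total estimation error (Mou et al., 2021; Arda and Eryilmaz, 2026). They do not restrict the bias of an estimator whose variance is allowed to be large. We are not aware of an earlier lower bound for that problem.

### 1.1 Main contributions

Write $n_0:=\tau/\lambda$, where one may take $\lambda=\min\{1,(1-\beta)\mu\}$. The following results hold for all $\tau\ge20$, $0<\lambda\le1$, $0<\sigma\le1$ and $0<\varsigma\le\sigma/100$, with the errors normalized as in Section 2.2.

- **Fixed budget.** The minimax number of samples is
$$n_{\rm fix}=\Theta\Big(n_0\Big(\frac1{\sigma^2}+\log\frac1\varsigma\Big)\Big).\tag{1}$$
At constant variance, this improves on VRTD by a factor $\log(1/\varsigma)/(1-\beta)$. The main tool is a finite-difference formula that lets a Markov trajectory imitate independent samples up to an exponentially small error.

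- **Expected budget.** The minimax expected number of samples is
$$n_{\rm exp}=\Theta\Big(\frac{n_0}{\sigma^2}\log^2\Big(2+\lambda\sigma^2\log\frac1\varsigma\Big)\Big).\tag{2}$$
At constant variance, any bias down to $e^{-1/\lambda}$ costs only $\mathcal O(n_0)$ samples. As $\varsigma\to0$, the cost grows like $(\log\log(1/\varsigma))^2$.

- **Policy optimization.** Under a uniform conditioning assumption, either critic gives SPMD a single-trajectory sample complexity with no explicit dependence on the number of states.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|w\|_L^2:=w^\top Lw$. For a matrix indexed by states, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. The span seminorm is $\|\cdot\|_{\rm sp}$. The letters $c,C>0$ denote universal constants that may change from line to line, while $C_0,C_1,C_2$ are fixed universal constants.

## 2 Background and problem setting

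### 2.1 The projected Bellman equation

A fixed policy induces a Markov chain $(x_t)$ on the finite set $\mathcal S\times\mathcal A$ of state-action pairs. Let $P$ be its kernel and $\nu$ its stationary distribution. Put $\Pi:=\mathbf 1\nu^\top$ and $q_t:=\|P^t-\Pi\|_\infty\le2$. We assume that $q_\tau\le1/2$ for a known integer $\tau\ge1$. Submultiplicativity gives

$$q_t\le2^{-\lfloor t/\tau\rfloor}\qquad(t\ge\tau).\tag{3}$$

The features $\psi_t=\psi(x_t)\in\mathbb R^d$ and costs $c_t=c(x_t)$ satisfy $\|\psi_t\|\le1$ and $|c_t|\le1$. With $\rho:=\mathbb E_\nu c_0$, define

$$A_t:=\psi_t(\psi_t-\psi_{t+1})^\top,\qquad A:=\mathbb E_\nu A_0,\qquad b:=\mathbb E_\nu[\psi_0(c_0-\rho)].$$

The projected Bellman equation is $A\theta^*=b$. The symmetric part of $A$ is the Dirichlet matrix

$$L:=\tfrac12\mathbb E_\nu[(\psi_0-\psi_1)(\psi_0-\psi_1)^\top].$$

Let $\mathcal M(\tau,\lambda)$ be the class of all such instances with $L\succeq\lambda I$, where $0<\lambda\le1$. Since $w^\top Aw=\|w\|_L^2$, every instance satisfies

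$$\|A^{-1}v\|_L\le\|v\|/\sqrt\lambda.\tag{4}$$

In Li, Wu and Lan (2022), $\mu$ is the smallest eigenvalue of $\mathbb E_\nu[\psi_0\psi_0^\top]$, and $1-\beta$ is the largest number with $L\succeq(1-\beta)\mathbb E_\nu[\psi_0\psi_0^\top]$. Hence $L\succeq(1-\beta)\mu I$, and their error norm is at most $\|\cdot\|_L/\sqrt{1-\beta}$.

### 2.2 Observation models

A *critic* knows $\tau$ and $\lambda$, observes $(\psi_t,c_t)$ along one trajectory, and may use independent randomness. At a stopping time $T$ it returns $\widehat\theta$. Set $R:=\max\{1,\|\theta^*\|_L\}$. The critic is *$(\varsigma,\sigma)$-accurate* if, for every instance in $\mathcal M(\tau,\lambda)$ and every initial state,

$$\|\mathbb E\widehat\theta-\theta^*\|_L\le\varsigma R,\qquad\mathbb E\|\widehat\theta-\theta^*\|_L^2\le\sigma^2R^2.$$

We let $n_{\rm fix}$ be the least $n$ for which some such critic has $T\le n$. We let $n_{\rm exp}$ be the infimum, over such critics, of the worst-case value of $\mathbb ET$. The initial state is treated as deterministic throughout.

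Section 3 proves (1), Section 4 proves (2), and Section 5 applies both to SPMD. The two longer proofs are in the appendices.

## 3 Fixed budget: Extrapolated temporal difference method

We first express $\theta^*$ as a rapidly converging series whose terms are expectations over *independent* pieces of trajectory. We then estimate each term from *dependent* pieces.

### 3.1 A series for the solution

A *block* is a path $(x_0,\dots,x_N)$. A random sequence of blocks is *admissible* if each block, given the earlier blocks and its own first state, is distributed as a path of the chain from that state. The first states may thus be chosen adversarially. For an $\mathbb R^d$-valued function $f$ of $r$ blocks, define

$$\|f\|_*:=\sup\big(\mathbb E\|f(Y_1,\dots,Y_r)\|_L^2\big)^{1/2},$$

where the supremum is over admissible sequences. Let $\bar f$ be the mean of $f$ over independent stationary blocks.

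An *epoch* consists of three blocks.

1. The first block gives $\widehat\rho:=\frac1N\sum_{t<N}c_t$.
2. The second gives $\widehat A:=\frac1N\sum_{t<N}A_t$ and $\widehat b:=\frac1N\sum_{t<N}\psi_t(c_t-\widehat\rho)$.
3. The third gives a linear map $G$ that approximates $A^{-1}$. For $v\in\mathbb R^d$, set $w_0=0$, $\eta=(\tau\lambda N)^{-1/2}$, and
$$w_{t+1}=w_t-\eta\big[\psi_t(\psi_t^\top w_t-\psi_{t+1}^\top w_{t+1})-v\big],\qquad Gv:=\frac1N\sum_{t<N}w_t.\tag{5}$$

Recursion (5) predicts the next state with the *new* weights, an idea due to Schapire and Warmuth (1996). For $\eta<1$, each step has a unique solution, computable in $\mathcal O(d)$ operations. For each epoch, put

$$M:=I-G\widehat A,\qquad v:=G\widehat b,\qquad\zeta:=v-(I-M)\theta^*=G(\widehat b-\widehat A\theta^*).$$

**Lemma 1.** *There is a constant $C_1$ such that, if $\delta:=C_1(n_0/N)^{1/4}\le1/2$, then*
$$\|Mw\|_*\le\delta\|w\|_L\quad\text{for all }w\in\mathbb R^d,\qquad\|\zeta\|_*\le\delta^2R.$$

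The proof is given in Appendix A. For $k$ successive epochs, define the following function of $3k$ blocks:

$$f_k:=M_kM_{k-1}\cdots M_2v_1\qquad(f_1:=v_1).$$

Lemma 1 gives $\|v\|_*\le2R$. Admissibility is preserved by conditioning on initial blocks, so the lemma can be applied one epoch at a time.

For independent stationary blocks, we have $\bar M=I-\bar GA$ and $\bar v=\bar Gb=(I-\bar M)\theta^*$. Thus $\bar f_k=\bar M^{k-1}(I-\bar M)\theta^*$. Moreover, $\|\bar Mw\|_L\le\delta\|w\|_L$ by Jensen's inequality. It follows that

$$\|f_k\|_*\le2\delta^{k-1}R,\qquad\Big\|\sum_{k=1}^K\bar f_k-\theta^*\Big\|_L\le\delta^KR.\tag{6}$$

### 3.2 Removing the correlation between blocks

Cut from the trajectory the blocks

$$Y_i:=(x_{(2i-1)N},\dots,x_{2iN}),\qquad i\ge1.\tag{7}$$

Write $q:=q_N$ and $Q:=P^N-\Pi$. The kernel from time $2iN$ to the start of $Y_{i+g}$ is $\Pi+Q^{2g-1}$, and $\|Q^{2g-1}\|_\infty\le q^g$ when $q\le1$.

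Let $f$ be a function of $r$ blocks, let $\ell\ge r$, and put $m:=\lceil\ell/r\rceil$. Define

$$\Sigma_f(s):=\sum_{1\le i_1<\dots<i_r\le s}f(Y_{i_1},\dots,Y_{i_r}),\qquad\mathcal D_\ell f:=\frac1{m^r}\sum_{j=0}^r(-1)^{r-j}\binom rj\Sigma_f(\ell+jm).$$

This estimator uses at most $3\ell$ blocks. The idea is that $\mathbb E\Sigma_f(s)$ is exponentially close to a polynomial in $s$ with leading term $\bar fs^r/r!$. Correlation affects only the lower coefficients, and the finite difference removes all of them.

**Lemma 2 (Decorrelation).** *If $q\le1/2$, then*
$$\|\mathbb E\mathcal D_\ell f-\bar f\|_L\le33^rq^\ell\|f\|_*,\qquad\big(\mathbb E\|\mathcal D_\ell f-\mathbb E\mathcal D_\ell f\|_L^2\big)^{1/2}\le\frac{33^r}{\sqrt\ell}\|f\|_*.$$

*Proof.* We will use the bound

$$m^{-r}2^r\binom{3\ell}r\le\Big(\frac{6e\ell}{rm}\Big)^r\le(6e)^r.\tag{8}$$

We begin with the mean. Describe an index set by its gaps $g_j=i_j-i_{j-1}\ge1$, where $i_0=0$. Expanding the $r$ kernels $\Pi+Q^{2g_j-1}$ gives

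$$\mathbb Ef(Y_{i_1},\dots,Y_{i_r})=\sum_{J\subseteq\{1,\dots,r\}}F_J(g_J).$$

Here $F_J$ uses $Q^{2g_j-1}$ before the $j$th block if $j\in J$, and $\Pi$ otherwise. It depends only on $g_J=(g_j)_{j\in J}$, and $F_\emptyset=\bar f$.

The matrix $Q^{2g-1}$ is dominated entrywise in absolute value by $q^g$ times a stochastic matrix. Any choice of stochastic matrices between blocks produces an admissible sequence. Hence

$$\|F_J(g_J)\|_L\le q^{|g_J|}\|f\|_*,\qquad|g_J|:=\sum_{j\in J}g_j.$$

Suppose that $|g_J|\le\ell\le s$. Then $F_J(g_J)$ occurs in $\mathbb E\Sigma_f(s)$ exactly $\binom{s-|g_J|}{r-|J|}$ times. On $s\ge\ell$, this count is a polynomial in $s$ of degree $r-|J|$. Its $r$th difference with step $m$ is $m^r$ if $J=\emptyset$, and zero otherwise. These terms therefore contribute exactly $\bar f$ to $\mathbb E\mathcal D_\ell f$.

Each index set has at most $2^r$ remaining terms, each of norm at most $q^\ell\|f\|_*$. By (8), their total contribution is at most $(12e)^rq^\ell\|f\|_*$. This proves the first claim.

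We turn to the variance. Let $\mathcal G_i:=\sigma(x_0,\dots,x_{2iN})$, and for $I=\{i_1<\dots<i_r\}$ put

$$D_i^I:=\mathbb E[f(Y_I)\mid\mathcal G_i]-\mathbb E[f(Y_I)\mid\mathcal G_{i-1}].$$

This vanishes for $i>i_r$, and it has root mean square at most $\|f\|_*$ for $i\in I$. For $i_{j-1}<i<i_j$, we have

$$\mathbb E[f(Y_I)\mid\mathcal G_i]=\sum_y\big(\Pi+Q^{2(i_j-i)-1}\big)(x_{2iN},y)\,\varphi(y),$$

where $\varphi(y)$ is the mean of $f$ when its first $j-1$ blocks are fixed at their observed values and its $j$th block starts at $y$.

The part involving $\Pi$ is $\mathcal G_{i-1}$-measurable. The other part has norm at most $q^{i_j-i}\max_y\|\varphi(y)\|_L$. Starting the $j$th block at a maximizer is admissible, so $\mathbb E\max_y\|\varphi(y)\|_L^2\le\|f\|_*^2$. In all cases,

$$(\mathbb E\|D_i^I\|_L^2)^{1/2}\le\|f\|_*\sum_{t\in I,\ t\ge i}q^{t-i}.$$

Each $t\le s$ belongs to a fraction $r/s$ of the index sets. The $s$ martingale differences of $\Sigma_f(s)/\binom sr$ therefore have root mean square at most $2r\|f\|_*/s$. By orthogonality, its standard deviation is at most $2r\|f\|_*/\sqrt s$. The second claim follows from (8) and $2r\le2^r$. ∎

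### 3.3 Convergence guarantees

The factor $33^r$ in Lemma 2 would be prohibitive if the lemma were applied to the output of a whole algorithm. Applied to the separate terms $f_k$, it is absorbed by the decay in (6).

> **Algorithm 1: Extrapolated temporal difference (XTD) method**
> 1. **Input:** block length $N$ and order $K\ge1$.
> 2. Observe $18NK$ transitions and form the blocks $Y_1,\dots,Y_{9K}$ in (7).
> 3. **Output:** $\widehat\theta=\sum_{k=1}^K\mathcal D_{3K}f_k$.

**Theorem 1.** *There is a constant $C_0$ such that Algorithm 1 with $N=\lceil C_0n_0\rceil$ satisfies, on every instance in $\mathcal M(\tau,\lambda)$,*
$$\|\mathbb E\widehat\theta-\theta^*\|_L\le2^{-K}R,\qquad\mathbb E\|\widehat\theta-\theta^*\|_L^2\le CR^2/K.$$

*Proof.* By Lemma 1 and (3), we can choose $C_0$ so that $\delta,q\le33^{-3}/2$. Then (6) gives $\sum_k33^{3k}\|f_k\|_*\le4\cdot33^3R$. By Lemma 2 and (6), the bias is at most

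$$(4\cdot33^3q^{3K}+\delta^K)R\le2^{-K}R,$$

and the standard deviation is at most $4\cdot33^3R/\sqrt{3K}$. ∎

Taking $K=\lceil C\sigma^{-2}+\log_2(1/\varsigma)\rceil$ proves the upper bound in (1). In contrast to VRTD, the gaps between blocks do not depend on $\varsigma$.

The sums over index sets need not be enumerated. The first epoch is the composition of the linear maps $1\mapsto(1,\widehat\rho)\mapsto\widehat b\mapsto G\widehat b$. Each later epoch is the composition $w\mapsto w\mapsto(w,\widehat Aw)\mapsto w-G\widehat Aw$. Each of these maps uses one block. If $B_j(Y)$ denotes the $j$th map, the recursion

$$\Sigma^{(j)}(i)=\Sigma^{(j)}(i-1)+B_j(Y_i)\Sigma^{(j-1)}(i-1),\qquad\Sigma^{(0)}\equiv1,\quad\Sigma^{(j)}(0)=0\ \ (j\ge1),$$

gives $\Sigma^{(3k)}=\Sigma_{f_k}$. Thus XTD runs in one pass, with $\mathcal O(Kd)$ memory and $\mathcal O(Kd)$ operations per sample.

### 3.4 Lower bound

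Let $\tau\ge20$, $\gamma:=5/\tau\le1/4$ and $p:=\lambda\gamma=5/n_0$. For $u\in[0,2]$, consider an MDP with states $y\in\{0,1\}$ and actions $a\in\{-1,1\}$, under the uniform policy. Regardless of the action, the state moves from $0$ to $1$ with probability $up$ and from $1$ to $0$ with probability $\gamma$. Set

$$\psi(0,a)=a\sqrt\lambda,\qquad\psi(1,a)=a,\qquad c(0,a)=a,\qquad c(1,a)=0.$$

Then $q_\tau\le2(1-\gamma)^\tau\le1/2$ and $\rho=0$. Direct computation gives

$$A=L=\frac{\lambda(1+u)}{1+u\lambda}\ge\lambda,\qquad b=\frac{\sqrt\lambda}{1+u\lambda},\qquad\sqrt\lambda\,\theta^*=\frac1{1+u},\qquad R=1.\tag{9}$$

Let $\mathbb E_u$ denote expectation for this instance, started at $(0,1)$.

For $u\in[1,2]$ and $z\in\mathbb C$, let $W_t(z)$ be the product, over the first $t$ steps, of the ratios of the transition probabilities at parameters $z$ and $u$. It is a polynomial in $z$. Each factor has conditional second absolute moment at most $1+p|z-u|^2/(u(1-up))$, so

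$$\mathbb E_u|W_t(z)|^2\le\exp(2pt|z-u|^2).\tag{10}$$

The proof below treats the mean of an estimator as a polynomial in the parameter, as is familiar from functional estimation (see, e.g., Paninski, 2003). The variance bound prevents this polynomial from imitating the pole of $1/(1+u)$.

**Theorem 2.** *Let $\tau\ge20$. Every $(\varsigma,1)$-accurate critic with $T\le n$ has $\varsigma\ge c\exp(-640\,n/n_0)$.*

*Proof.* Define the polynomial

$$h(z):=(1+z)\,\mathbb E_1[\sqrt\lambda\,\widehat\theta\,W_n(z)]-1.$$

Then $h(-1)=-1$, and $|h|\le3\varsigma$ on $[0,2]$ by (9). Since $\mathbb E_1[\lambda\widehat\theta^2]\le4$, the Cauchy–Schwarz inequality and (10) give $|h(z)|\le H:=21e^{64np}$ for $|z-1|\le8$.

Let $h_k$ be the Taylor polynomial of degree $k$ at $1$. By Cauchy's estimates, $|h-h_k|$ is at most $H8^{-k}/7$ on $[0,2]$ and at most $H4^{-k}/3$ at $-1$. The extremal property of Chebyshev polynomials gives $|h_k(-1)|\le4^k\max_{[0,2]}|h_k|$. Therefore

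$$1\le4^k\big(3\varsigma+H8^{-k}/7\big)+H4^{-k}/3\le3\varsigma4^k+H2^{-k-1}.$$

Choosing $k$ with $H\le2^k<2H$ yields $\varsigma\ge1/(24H^2)$. ∎

Theorem 2 gives $n_{\rm fix}\ge cn_0\log(1/\varsigma)-Cn_0$. Theorem 4 below gives $n_{\rm fix}\ge n_{\rm exp}\ge cn_0/\sigma^2$. Together they prove the lower bound in (1).

## 4 Expected budget: Randomized temporal difference method

### 4.1 Convergence guarantees

With a random budget, the series in (6) can be truncated at random, following McLeish (2011) and Glynn and Rhee (2014). Independently of the trajectory, draw $K$ with $\mathbb P(K\ge k)=\omega_k:=\min\{1,2^{2-k}\}$. Form $3K$ blocks of length $N$ as in (7), and set

$$\widetilde\theta_N:=\sum_{k=1}^K\omega_k^{-1}f_k(Y_{3(K-k)+1},\dots,Y_{3K}).$$

This uses $6N\,\mathbb EK=18N$ samples in expectation.

**Lemma 3.** *If $\delta\le1/2$, then $\|\mathbb E\widetilde\theta_N-\theta^*\|_L\le24q_NR$ and $\mathbb E\|\widetilde\theta_N-\theta^*\|_L^2\le CR^2n_0/N$.*

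*Proof.* Condition on $K$. Replace the kernels preceding the $3k$ arguments of $f_k$ by $\Pi$, one at a time. As in Lemma 2, each replacement changes the mean by at most $q_N\|f_k\|_*$. Since $\sum_k\bar f_k=\theta^*$, the bias is at most $\sum_k6k\delta^{k-1}q_NR\le24q_NR$.

The terms $k=1,2$ are always present, and

$$v_K+M_Kv_{K-1}-\theta^*=\zeta_K+M_K\zeta_{K-1}-M_KM_{K-1}\theta^*.$$

By Lemma 1, this has root mean square at most $3\delta^2R$. The other terms add at most $\sum_{k\ge3}2\omega_k^{-1/2}\delta^{k-1}R\le C\delta^2R$. Finally, $\delta^4=C_1^4n_0/N$. ∎

The bias now decays on the time scale $\tau$ instead of $\tau/\lambda$. We reduce it further by a standard multilevel randomization of $N$.

> **Algorithm 2: Randomized temporal difference method**
> 1. **Input:** integers $N_0,J\ge1$. Put $N_j=2^jN_0$ and $\kappa_j=\min\{1,J2^{-j}\}$.
> 2. Independently draw $K$ and $\chi_j\sim\mathrm{Bernoulli}(\kappa_j)$ for $1\le j\le J$.
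> 3. **Output:** $\widehat\theta=\widetilde\theta_{N_0}+\sum_{j=1}^J\frac{\chi_j}{\kappa_j}(\widetilde\theta_{N_j}-\widetilde\theta_{N_{j-1}})$. All required terms are computed from the start of the same trajectory.

**Theorem 3.** *Let $0<\sigma\le1$ and $0<\varsigma\le1/100$. Set $N_0=\lceil C_2n_0/\sigma^2\rceil$ for a sufficiently large constant $C_2$, and let $J\ge1$ be the least integer with $24\cdot2^{-\lfloor N_J/\tau\rfloor}\le\varsigma$. Then Algorithm 2 is $(\varsigma,\sigma)$-accurate, and*
$$\mathbb ET\le\frac{Cn_0}{\sigma^2}\log^2\Big(2+\lambda\sigma^2\log\frac1\varsigma\Big).$$

*Proof.* Write

$$\widehat\theta-\theta^*=(\widetilde\theta_{N_J}-\theta^*)+\sum_{j=1}^J\Big(\frac{\chi_j}{\kappa_j}-1\Big)(\widetilde\theta_{N_j}-\widetilde\theta_{N_{j-1}}).$$

The $J+1$ terms are orthogonal, and all but the first have mean zero. Lemma 3 and (3) give the bias bound. The mean squared error is at most

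$$\frac{CR^2n_0}{N_0}\Big(1+\sum_{j=1}^J\frac{2^{-j}}{\kappa_j}\Big)\le\frac{3CR^2n_0}{N_0}\le\sigma^2R^2.$$

Finally, $\mathbb ET\le18(N_0+\sum_j\kappa_jN_j)\le18N_0(1+J^2)$, and $J\le C\log(2+\lambda\sigma^2\log(1/\varsigma))$. ∎

### 4.2 Lower bound

The factor $J^2$ cannot be avoided, even by nonlinear estimators with data-dependent stopping rules.

**Theorem 4.** *Let $\tau\ge20$, $0<\sigma\le1$ and $0<\varsigma\le\sigma/100$. If a $(\varsigma,\sigma)$-accurate critic has $\mathbb ET\le B$ on all instances, then*
$$B\ge\frac{cn_0}{\sigma^2}\log^2\Big(2+\lambda\sigma^2\log\frac1\varsigma\Big).$$

The proof is in Appendix B. Its idea is that the mean of a nearly unbiased critic must respond to a permanent change of the dynamics, but not to a temporary one. Runs that stop before time $t$ cannot distinguish the two, so the longer runs must cancel their response. This cancellation has a cost at every dyadic scale up to order $\tau\log(1/\varsigma)$.

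Theorems 3 and 4 prove (2). They also show that, for $\tau\ge20$, no exactly unbiased critic has finite $\sigma$ and finite $B$. Indeed, averaging successive runs of such a critic would reduce $\sigma$ to $1$, and letting $\varsigma\to0$ in Theorem 4 would give a contradiction.

## 5 Sample complexity of SPMD

We use Theorem 1 of Li, Wu and Lan (2022), which concerns unregularized AMDPs whose policies mix uniformly. Suppose that each estimate of the differential Q-function $\bar Q^\pi$ has, conditionally on the past and in the span seminorm, bias at most $\varsigma'$ and second moment at most $\kappa^2$. After $K$ iterations with their stepsize, a uniformly chosen SPMD iterate then has expected optimality gap at most $\kappa\sqrt{\log|\mathcal A|/K}+\varsigma'$.

**Corollary 1.** *Consider such an AMDP, with feature matrix $\Psi$. Suppose that every policy $\pi$ that SPMD can generate gives an instance in $\mathcal M(\tau,\lambda)$ with $\|\Psi\theta_\pi^*-\bar Q^\pi\|_{\rm sp}\le\epsilon_{\rm approx}\le1$. For $0<\epsilon\le1/2$, SPMD with Algorithm 1 reaches an expected gap of $\epsilon_{\rm approx}+\epsilon$ with*
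$$\mathcal O\Big(\frac{n_0^2\log|\mathcal A|}{\epsilon^2}\log\frac{n_0}\epsilon\Big)$$
*samples. With Algorithm 2, the factor $\log(n_0/\epsilon)$ is replaced by $\log^2(2+\lambda\log(n_0/\epsilon))$, and the sample count holds in expectation.*

*Proof.* Let $\mathcal E(f):=\frac12\mathbb E_\nu(f(x_0)-f(x_1))^2$. The Bellman equation and Lemma 4(a) below give $\mathcal E(\bar Q^\pi)=\mathbb E_\nu[\bar Q^\pi(x_0)(c_0-\rho)]\le C\tau$. Since $\sqrt{\mathcal E}$ is a seminorm bounded by the span, $\|\theta^*\|_L=\mathcal E(\Psi\theta^*)^{1/2}\le C\sqrt\tau$.

Also, $\|\Psi w\|_{\rm sp}\le2\|w\|_L/\sqrt\lambda$. A $(\varsigma,1)$-accurate critic therefore has $\kappa^2\le Cn_0$ and $\varsigma'\le\epsilon_{\rm approx}+C\varsigma\sqrt{n_0}$. Take $\varsigma=c\epsilon/\sqrt{n_0}$ and $K=\lceil Cn_0\log|\mathcal A|/\epsilon^2\rceil$. ∎

The bound in Corollary 3 of Li, Wu and Lan (2022) contains the reciprocal of the smallest state-action sampling probability, which is at least $|\mathcal S||\mathcal A|$. Corollary 1 has no such factor. However, it assumes that the policies themselves excite the features, whereas their result also provides forced exploration.

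## 6 Conclusions

We determined, up to universal constants, the number of samples needed for any prescribed bias and mean squared error in linear average-reward policy evaluation. With a fixed budget, extrapolation improves on sample skipping and attains the optimal exponential rate. With an expected budget, the dependence on the bias is doubly logarithmic and cannot be removed.

The constants in our proofs are large, and both algorithms take $\tau$ and $\lambda$ as inputs. The logarithmic factor in Theorem 4 is proved for critics that see one trajectory through its features and costs.

## A Proofs of Section 3

### A.1 Supporting lemmas

We handle the noise within a block through the Poisson equation, a classical device in stochastic approximation (Benveniste, Métivier and Priouret, 1990). For a function $h(x,x')$ with values in a Euclidean space, put

$$h_t:=h(x_t,x_{t+1}),\qquad\bar h:=\mathbb E_\nu h_0,\qquad h^\sharp(x):=\sum_{t\ge0}\mathbb E_x[h_t-\bar h].$$

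Let $\|h\|_\nu^2:=\mathbb E_\nu\|h_0\|^2$ and $\|h\|_\infty:=\max\|h\|$, and use the same notation for functions of one state. We have

$$\mathbb E[h_t-\bar h+h^\sharp(x_{t+1})\mid x_0,\dots,x_t]=h^\sharp(x_t).\tag{11}$$

**Lemma 4.** *For every initial state, the following hold.*

*(a) $\|h^\sharp\|_\infty\le6\tau\|h\|_\infty$ and $\|h^\sharp\|_\nu\le6\tau\|h\|_\nu$.*

*(b) If $h$ is scalar, then $\sum_{t<N}\mathbb Eh_t\le N\bar h+6\tau\|h\|_\infty$.*

*(c) $\mathbb E\|\sum_{t<N}(h_t-\bar h)\|^2\le C(N\tau\|h\|_\nu^2+\tau^2\|h\|_\infty^2)$.*

*Proof.* We have $\mathbb E_x[h_t-\bar h]=\sum_y(P^t(x,y)-\nu(y))\mathbb E_yh_0$, whose norm is at most $q_t\|h\|_\infty$. By Cauchy–Schwarz, its squared norm is also at most $q_t\sum_y(P^t(x,y)+\nu(y))\mathbb E_y\|h_0\|^2$. This last expression has mean $2q_t\|h\|_\nu^2$ under $\nu$. By (3), both $\sum_tq_t$ and $\sum_t\sqrt{2q_t}$ are at most $6\tau$. This proves (a) and (b).

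For (c), we may assume that $\bar h=0$. By (11), $m_t:=h_t+h^\sharp(x_{t+1})-h^\sharp(x_t)$ is a martingale difference, and

$$\mathbb E\|m_t\|^2=\mathbb E\|h_t+h^\sharp(x_{t+1})\|^2-\mathbb E\|h^\sharp(x_t)\|^2.$$

Summing and telescoping gives

$$\sum_{t<N}\mathbb E\|m_t\|^2\le\|h^\sharp\|_\infty^2+\sum_{t<N}\mathbb E\big[\|h_t\|^2+2\|h_t\|\|h^\sharp(x_{t+1})\|\big].$$

By (a), (b) and Cauchy–Schwarz, this obeys the bound in (c). Finally, $\sum_{t<N}h_t$ differs from $\sum_{t<N}m_t$ by at most $2\|h^\sharp\|_\infty$. ∎

**Lemma 5.** *If $\alpha:=\sqrt{n_0/N}$ is below a sufficiently small universal constant, then for every initial state and every $v$,*
$$\mathbb E\|Gv-A^{-1}v\|_L^2\le C\alpha\|A^{-1}v\|_L^2.$$

*Proof.* Note that $\eta\tau=\alpha$ and $\eta N\lambda=1/\alpha$. By linearity, we may assume that $w^*:=A^{-1}v$ has $\|w^*\|_L=1$, so that $\|w^*\|^2\le1/\lambda$. Put

$$e_t:=w_t-w^*,\qquad z_t:=\psi_t^\top e_t,\qquad\xi_t:=(A_t-A)w^*.$$

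Then $e_t$ is determined by $x_0,\dots,x_t$, and (5) reads

$$e_{t+1}=e_t-\eta g_t,\qquad g_t:=\psi_t(z_t-z_{t+1})+\xi_t.$$

Write $\langle X_t\rangle:=\frac1N\sum_{t<N}\mathbb EX_t$, and define

$$U:=\langle(z_t-z_{t+1})^2\rangle,\quad\Gamma:=\langle\|g_t\|^2\rangle,\quad\Lambda:=\langle\|e_t\|_L^2\rangle,\quad Z:=\lambda(\|e_0\|^2+\mathbb E\|e_N\|^2).$$

By Jensen's inequality, it suffices to prove that $\Lambda\le C\alpha$.

*Step 1: the error along the observed path.* We have $\bar\xi=0$, $\|\xi\|_\nu^2\le2$ and $\|\xi\|_\infty^2\le16/\lambda$. Parts (a) and (b) of Lemma 4 give

$$\Gamma\le2U+C,\qquad\langle\|\xi^\sharp(x_{t+1})\|^2\rangle\le C\tau^2.$$

By (11) and summation by parts,

$$\langle e_t^\top\xi_t\rangle=\tfrac1N\mathbb E[e_0^\top\xi^\sharp(x_0)-e_N^\top\xi^\sharp(x_N)]-\eta\langle g_t^\top\xi^\sharp(x_{t+1})\rangle.$$

Hence $|\langle e_t^\top\xi_t\rangle|\le C\alpha^2\sqrt Z+C\alpha\sqrt\Gamma$. Next, expanding the square gives

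$$\|e_{t+1}\|^2=\|e_t\|^2-\eta\big[(z_t-z_{t+1})^2+z_t^2-z_{t+1}^2\big]-2\eta e_t^\top\xi_t+\eta^2\|g_t\|^2.$$

Sum over $t$, take expectations and divide by $\eta N$. Using $z_N^2\le\|e_N\|^2$, $\eta\le\alpha\le1/2$ and $\lambda\|e_0\|^2\le1$, we obtain

$$\tfrac\alpha2Z+U\le\tfrac32\alpha+2|\langle e_t^\top\xi_t\rangle|+\alpha\Gamma\le C\alpha(1+\alpha Z+U).$$

For small $\alpha$, it follows that $U\le C\alpha$ and $Z,\Gamma\le C$. Since $(\psi_t-\psi_{t+1})^\top e_t=z_t-z_{t+1}-\eta\psi_{t+1}^\top g_t$, we conclude that

$$\big\langle((\psi_t-\psi_{t+1})^\top e_t)^2\big\rangle\le C\alpha.\tag{12}$$

*Step 2: the error in the stationary norm.* Let $\mathcal H$ be the class of symmetric matrix-valued functions $H(x,x')$ with $\|H(x,x')\|\le1$ and $\mathbb E_\nu[H_0^2]\preceq L$. Define

$$\Omega:=\sup_{H\in\mathcal H}\big|\langle e_t^\top(H_t-\bar H)e_t\rangle\big|<\infty.$$

This class has two closure properties. First, $H\in\mathcal H$ implies $H^2\in\mathcal H$, because $H^4\preceq H^2$. Consequently,

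$$\langle\|H_te_t\|^2\rangle\le\Lambda+\Omega\qquad\text{for all }H\in\mathcal H.$$

Second, $(x,x')\mapsto H^\sharp(x')/(6\tau)$ belongs to $\mathcal H$. This follows by applying Lemma 4(a) to $Hw$ for each $w\in\mathbb R^d$.

By (11) and summation by parts,

$$\begin{aligned}\langle e_t^\top(H_t-\bar H)e_t\rangle={}&\tfrac1N\mathbb E[e_0^\top H^\sharp(x_0)e_0-e_N^\top H^\sharp(x_N)e_N]\\&-2\eta\langle g_t^\top H^\sharp(x_{t+1})e_t\rangle+\eta^2\langle g_t^\top H^\sharp(x_{t+1})g_t\rangle.\end{aligned}$$

The two closure properties now give

$$\Omega\le6\alpha^2Z+12\alpha\sqrt{\Gamma(\Lambda+\Omega)}+6\alpha^2\Gamma\le C\alpha(1+\Lambda+\Omega).$$

Thus $\Omega\le C\alpha(1+\Lambda)$ for small $\alpha$.

Finally, $H_t=\frac14(\psi_t-\psi_{t+1})(\psi_t-\psi_{t+1})^\top$ defines an element of $\mathcal H$ with $\bar H=L/2$. By (12), $\Lambda/2\le C\alpha+\Omega\le C\alpha(1+\Lambda)$. Hence $\Lambda\le C\alpha$. ∎

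### A.2 Proof of Lemma 1

For $C_1$ large, the condition $\delta\le1/2$ ensures that $N\ge n_0$ and that Lemma 5 applies. The function $h_t=A_tw$ has $\|h\|_\nu^2\le2\|w\|_L^2$ and $\|h\|_\infty^2\le4\|w\|_L^2/\lambda$. Applying Lemma 4(c) to it, to $c_t$ and to $\psi_t(c_t-\rho)$ gives

$$\mathbb E\|(\widehat A-A)w\|^2\le\frac{C\tau}N\|w\|_L^2,\qquad\mathbb E\|\widehat b-b\|^2\le\frac{C\tau}N.$$

Conditionally on the first two blocks, Lemma 5 and (4) give $\mathbb E\|Gy\|_L^2\le C\|y\|^2/\lambda$ for every $y$. Now write

$$Mw=(w-GAw)-G(\widehat A-A)w,\qquad\zeta=G\big[(\widehat b-b)-(\widehat A-A)\theta^*\big].$$

It follows that $\mathbb E\|Mw\|_L^2\le C\alpha\|w\|_L^2$ and $\mathbb E\|\zeta\|_L^2\le C\alpha^2R^2$ for every admissible sequence. Since $\delta^2=C_1^2\alpha$, the lemma follows. ∎

## B Proof of Theorem 4

We use the instances of Section 3.4 with $u\in[1,1+\sigma]$. Put $X:=\sqrt\lambda\,\widehat\theta-\frac12$ and $\phi(u):=\frac1{1+u}-\frac12$. By (9),

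$$|\mathbb E_uX-\phi(u)|\le\varsigma,\qquad\mathbb E_uX^2\le4\sigma^2,\qquad\phi(1)-\phi(1+\sigma)\ge\sigma/6.$$

Let $S_t:=W_t'(u)$ be the score of the first $t$ transitions. Under $\mathbb E_u$, it is a martingale for the filtration generated by the trajectory and the critic's randomness. Its increments are $1/u$, $-p/(1-up)$ or $0$. They are bounded by $1$ and have conditional variance at most $2p$.

*Step 1: short runs respond to $u$.* The polynomial $F_t(u):=\mathbb E_u[X\mathbf 1_{T\le t}]$ satisfies

$$F_t'(u)=\mathbb E_u[XS_t\mathbf 1_{T\le t}]=\mathbb E_u[XS_{T\wedge t}\mathbf 1_{T\le t}].$$

Since $\mathbb E_uS_{T\wedge t}^2\le2pB$, we have $|F_t'|\le2\sigma\sqrt{2pB}$. Also, $|\mathbb E_uX-F_t(u)|\le2\sigma\sqrt{B/t}$ by the Cauchy–Schwarz and Markov inequalities. For $t\ge10^4B$, it follows that

$$F_t(1)-F_t(1+\sigma)\ge\sigma/6-2\varsigma-\sigma/25\ge\sigma/10.\tag{13}$$

Comparing (13) with the bound on $F_t'$ gives

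$$pB\ge1/(800\sigma^2).\tag{14}$$

*Step 2: the overall mean ignores temporary changes.* Fix $u$, and let $m_t(z):=\mathbb E_u[XW_t(z)]$. For $z\in[0,2]$, this is the mean of $X$ when the first $t$ transitions use the parameter $z$ and all later ones use $u$. We realize mixtures of these processes within $\mathcal M(\tau,\lambda)$.

Add to the state a counter in $\{0,\dots,t\}$, initially equal to $t$. At each step, a positive counter independently drops to zero with probability $\gamma$, and otherwise decreases by one. A zero counter stays at zero. The state $y$ moves with parameter $z$ while the counter is positive, and with parameter $u$ afterwards. Features and costs ignore the counter.

Couple two copies of this chain by sharing the counter coins and the actions. At each step, both counters vanish with probability at least $\gamma$. Once they have vanished, the states $y$ can be made to meet with probability at least $\gamma$ per step. Thus $q_\tau\le4(1-\gamma)^{\lfloor\tau/2\rfloor}\le1/2$. The stationary quantities are still given by (9), so the new instance belongs to $\mathcal M(\tau,\lambda)$.

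Let $\widetilde m_t$ be the mean of $X$ on this instance. Accuracy gives $|\widetilde m_t-\phi(u)|\le\varsigma$. The number of transitions that use $z$ is $\min\{\Xi,t\}$, where $\mathbb P(\Xi\ge i)=(1-\gamma)^{i-1}$. Hence

$$m_t(z)-m_{t-1}(z)=a_t(\widetilde m_t-\widetilde m_{t-1}),\qquad a_t:=(1-\gamma)^{-(t-1)}\le e^{10t/\tau}.$$

Summation by parts gives $m_t(z)=a_t\widetilde m_t-\sum_{i=1}^{t-1}(a_{i+1}-a_i)\widetilde m_i$. The coefficients sum to one, so

$$|m_t(z)-\phi(u)|\le2\varsigma e^{10t/\tau}\qquad(z\in[0,2]).$$

By (10), $|m_t(z)|\le2e^{pt}$ on the complex disc $|z-u|\le1$. Its Taylor coefficients at $u$ obey the same bound. Comparing $z=u$ with $z=u-\sqrt\varsigma$ yields

$$\sqrt\varsigma\,|m_t'(u)|\le4\varsigma e^{10t/\tau}+4\varsigma e^{pt}.$$

Since $p\le5/\tau$ and $m_t'(u)=\mathbb E_u[XS_t]$, we obtain

$$|\mathbb E_u[XS_t]|\le8\sqrt\varsigma\,e^{10t/\tau}\le\frac1{20}\qquad\text{for }t\le t_*:=\frac\tau{10}\log\frac1{160\sqrt\varsigma}.$$

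Together with (13), this shows that

$$\int_1^{1+\sigma}\mathbb E_u[XS_t\mathbf 1_{T>t}]\,du\ge\frac\sigma{20}\qquad\text{whenever }10^4B\le t\le t_*.\tag{15}$$

*Step 3: summing over scales.* Let $t_0:=0$ and $t_j:=2^{j-1}\lceil10^4B\rceil$ for $j\ge1$. By (14), $pt_1\ge1$ and $t_1\le CB$. Let $J\ge0$ be the number of indices $j\ge1$ with $t_j\le t_*$, and put

$$V:=\sum_{j=1}^J|S_{t_j}|\mathbf 1_{T>t_j}.$$

Summing (15) over these times and applying Cauchy–Schwarz gives

$$J\le40\sigma\sup_u(\mathbb E_uV^2)^{1/2}.\tag{16}$$

We claim that $\mathbb E_uV^2\le CpB$. Let $D_i:=S_{t_i}-S_{t_{i-1}}$, let $k$ be the number of indices $1\le j\le J$ with $t_j<T$, and put

$$\Upsilon:=\sum_{i=1}^J\mathbf 1_{T>t_{i-1}}\frac{D_i^4}{pt_i}.$$

For $1\le i\le k$, we have $t_i<2^{i-k}T$. Hölder's inequality therefore gives

$$V\le\sum_{i=1}^k(k-i+1)|D_i|\le\Upsilon^{1/4}\Big(\sum_{i=1}^k(k-i+1)^{4/3}(pt_i)^{1/3}\Big)^{3/4}\le C(\Upsilon pT)^{1/4}.$$

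Condition on the history up to time $t_{i-1}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_ue^{sD_i}\le e^{2ps^2t_i}$ for $|s|\le1$. Taking $s=\pm(pt_i)^{-1/2}$ bounds the conditional fourth moment of $D_i$ by $C(pt_i)^2$. Hence

$$\mathbb E_u\Upsilon\le Cp\sum_{i\ge1}t_i\,\mathbb P_u(T>t_{i-1})\le Cp(t_1+4B)\le CpB.$$

It follows that $\mathbb E_uV^2\le C(\mathbb E_u\Upsilon\cdot pB)^{1/2}\le CpB$, as claimed.

To finish, put $x:=\sigma^2B/n_0$. Then $x\ge c$ by (14), and $J\le C\sqrt x$ by (16). By the definition of $J$, we have $t_*<t_{J+1}\le CB2^J$. Substituting the value of $t_*$ and multiplying by $\lambda\sigma^2/\tau$ gives

$$\lambda\sigma^2\log(1/\varsigma)\le C+Cx\,2^{C\sqrt x}.$$

Since $x\ge c$, this implies $\log(2+\lambda\sigma^2\log(1/\varsigma))\le C\sqrt x$. Squaring proves the theorem. ∎
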